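# Quadratic Threshold Functions Are Not PAC Learnable with Random Attribute Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the degrees for which polynomial threshold functions on $\{0,1\}^n$ are PAC learnable from polynomially many uniform examples when each attribute is flipped independently at a known, fixed rate $0<p<1/2$. This is possible in degree one and in no higher degree. To reach error $1/n$, quadratic threshold functions require $n^{\Omega(\log n/(\log\log n)^2)}$ examples. Cubic threshold functions require $\exp(2^{\Omega(\log^{1/3}n)})$ examples, which is more than any quasipolynomial. At a suitable error $2^{-O(\log^3 n)}$ they require $2^{n^{\Omega(1)}}$ examples. The lower bounds are information theoretic and allow arbitrary hypotheses. They come from explicit pairs of threshold functions whose disagreement region consists of thinner and thinner layers, each canceling the trace that the earlier layers leave in the noisy data.

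## 1 Introduction

Random attribute noise entered PAC learning with the work of Shackelford and Volper [13], who learned $k$-DNF when every attribute is flipped at the same known rate. Goldman and Sloan [8] showed that unknown and unequal rates can make even monomials unidentifiable, and Decatur and Gennaro [6] gave algorithms for known rates. More recently, Cheraghchi, Grigorescu, Juba, Wimmer, and Xie [4] proved lower bounds for list learning. The impossibility results in [8] and [4] rely on the learner's ignorance of the noise.

Bshouty, Jackson, and Tamon [3] asked what can be learned when the examples are uniform and the noise may be known. They introduced the *noisy distance* of a class and showed that its reciprocal is a lower bound on sample complexity. They deduced that parities are not learnable, and they adapted the algorithm of Linial, Mansour, and Nisan [12] to attribute noise. Parities fail because noise erases each of them almost completely. This leaves the question of whether a natural class that is stable under noise, and easy to learn without it, can be lost to noise of a known rate.

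Polynomial threshold functions of fixed degree are the basic test case. They include halfspaces, $k$-DNF, and $k$-decision lists. They are learnable in polynomial time under every distribution, even with classification noise [2], and they have low noise sensitivity [11]. The sensitivity bound implies that $\mathrm{poly}(n)\exp(\tilde O(1/\epsilon^2))$ noisy uniform examples suffice for error $\epsilon$. For halfspaces, the robust Chow theorem of De, Diakonikolas, Feldman, and Servedio [5] improves this to $\mathrm{poly}(n)(1/\epsilon)^{O(\log^2(1/\epsilon))}$. Neither bound is polynomial in $1/\epsilon$, as PAC learning requires.

We settle PAC learnability for every fixed degree. Fix a known rate $0<p<1/2$, let $\epsilon$ be small, and let $n\ge 1/\epsilon$. First, we show that quadratic threshold functions need $(1/\epsilon)^{\Omega(\log(1/\epsilon)/(\log\log(1/\epsilon))^2)}$ uniform examples. Second, we show that cubic threshold functions need $\exp(2^{\Omega(\log^{1/3}(1/\epsilon))})$ examples. Both bounds hold even if the learner is told that the target is one of two given functions. The cubic bound remains larger than every quasipolynomial when the rate is only $1/\mathrm{polylog}(1/\epsilon)$.

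We then show that degree two is exactly where learnability ends, by giving a short proof that halfspaces have inverse polynomial noisy distance. This positive statement concerns sample complexity only. We do not determine the precise growth of the sample complexity in degree two or higher.

The closest structural work is that of Diakonikolas and Kane [7]. They study a threshold function and a second function with nearly the same low-degree Fourier coefficients, and they confine most of the disagreement region to a chain of algebraic varieties. We build such a chain explicitly and make it deceive all noisy observations. The ingredients are classical: Poisson summation, a sampling identity of Whittaker–Shannon type, linearization of quadrics by lifting, and rapidly increasing weights that simulate a decision list, as in Beigel [1].

## 2 Definitions and Notation

Boolean functions map $\{0,1\}^n$ to $\{-1,+1\}$, and $U$ is the uniform distribution. The class $\mathrm{PTF}_d$ consists of the functions $\mathrm{sign}(P(x))$ with $P$ a real polynomial of degree at most $d$. There is no bound on the coefficients. For $S\subseteq[n]$ let $\chi_S(x)=(-1)^{\sum_{i\in S}x_i}$ and $\hat h(S)=\mathbf E_U[h\chi_S]$. The *spectral norm* $\sum_S|\hat h(S)|$ is submultiplicative and bounds $|h|$. We write $\|\theta\|$ for the distance from $\theta$ to $2\pi\mathbb Z$. Logarithms are to base 2.

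A *product noise* distribution $D$ with rates $p_1,\dots,p_n$ generates a vector $\zeta$ of independent bits with $\Pr[\zeta_i=1]=p_i$. A noisy example for $f$ is $(x\oplus\zeta,f(x))$ with $x\sim U$ and $\zeta\sim D$. The learner always knows $D$.

**Definition 1** *An algorithm* learns *a class to error $\epsilon$ with confidence $1-\delta$ if, given noisy examples for any $f$ in the class, with probability at least $1-\delta$ it outputs a function $f'$ with $\Pr_U[f'\ne f]<\epsilon$. The class is* PAC learnable *if $\mathrm{poly}(n,1/\epsilon,1/\delta)$ examples suffice.*

Let $T_Dh(x)=\mathbf E_\zeta[h(x\oplus\zeta)]$. This operator is self-adjoint and multiplies $\hat h(S)$ by $\prod_{i\in S}(1-2p_i)$.

**Definition 2** ([3]) *The* noisy distance *of $f$ and $g$ is $\Delta_D(f,g)=\mathbf E_U|T_Dh|$, where $h=(f-g)/2$.*

In a noisy example the observed vector $x$ is uniform, and the label has conditional mean $T_Df(x)$. Hence $\Delta_D(f,g)$ is the total variation distance between a noisy example for $f$ and one for $g$.

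## 3 Model Transformation

We first replace the learning problem by a question about product distributions, and then replace bits by integers. A *quarter distribution* is a distribution on $\{0,1\}^n$ with independent bits, each having mean $1/4$ or $3/4$.

**Lemma 1** *Let $f,g$ be Boolean, let $h=(f-g)/2$, and suppose that $|\mathbf E_\mu h|\le\gamma$ for every quarter distribution $\mu$. Let $0<p\le1/2$ and let $D$ be product noise with rates in $[p,1-p]$. Then $\Delta_D(f,g)\le\gamma^{2p}$. If also $\Pr_U[f\ne g]\ge2\epsilon$, then learning $\{f,g\}$ to error $\epsilon$ with confidence $2/3$ takes at least $\gamma^{-2p}/3$ examples.*

**Proof** Noise of rate $1/4$ applied to a fixed point gives a quarter distribution. So Parseval's identity gives
$$\sum_S4^{-|S|}\hat h(S)^2\le\gamma^2. \tag{1}$$
We have $(1-2p)^2\le4^{-2p}$ and $\sum_S\hat h(S)^2\le1$. By Hölder's inequality,
$$\Delta_D(f,g)^2\le\sum_S(4^{-|S|})^{2p}\,\hat h(S)^2\le\gamma^{4p}.$$
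No hypothesis has error less than $\epsilon$ for both targets. A learner using $M$ examples therefore distinguishes them with advantage $1/3$, which forces $M\Delta_D(f,g)\ge1/3$. □

From now on $K$ is a sufficiently large power of 4, and $\eta=e^{-K/30}$.

**Definition 3** *A* counter *of width $W$ is the sum of $2W$ input bits, minus $W$. A* fine register *of scale $X$, where $X$ is a power of 2, is a sum $\sum_{\nu=0}^{\log X}2^\nu C_\nu$ formed from counters of width $K$ on disjoint bits. Both kinds of integer are called* registers. *Distinct registers use disjoint bits.*

Registers are affine functions of the input. A counter has spectral norm $W$, and a fine register has spectral norm at most $2KX$. In the rest of this section, expectations refer to an arbitrary quarter distribution. Call a frequency vector $\theta$ *damped* for a tuple $Y$ of registers if
$$|\mathbf E[\chi_S\,e^{i\theta\cdot Y}]|\le\eta/4\qquad\text{whenever }|S|\le K.$$

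**Lemma 2** *The vector $\theta$ is damped for $Y$ if some $Y_\nu$ is a counter of width $W\ge K$ with $W\|\theta_\nu\|^2\ge K$, or a fine register of scale $X$ with $X\|\theta_\nu\|\ge1$. Consequently, a fine register $u$ of scale $X$ satisfies*
$$\Pr[u=y]\le 1/X+\eta,\qquad \big|\Pr[P\text{ divides }u]-1/P\big|\le\eta \tag{2}$$
*for every integer $y$ and every positive integer $P\le2\pi X$.*

**Proof** The expectation is a product over the bits, and each factor has modulus at most 1. A bit outside $S$ that carries frequency $\omega$ contributes a factor of modulus
$$\big(1-\tfrac34\sin^2(\omega/2)\big)^{1/2}\le e^{-\|\omega\|^2/27}.$$
A counter has at least $W$ bits outside $S$. The first case follows because $e^{-K/27}\le\eta/4$.

In the second case take the least $b\ge0$ with $2^b\|\theta_\nu\|\ge1$. Then $b\le\log X$. Either $b=0$ or $2^b\|\theta_\nu\|<2$, so $\|2^b\theta_\nu\|\ge1$. Apply the first case to $C_b$.

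The inequalities (2) follow by Fourier inversion on $\mathbb Z$ and on $\mathbb Z/P\mathbb Z$, respectively. □

Damping survives when much wider registers are required to hold polynomials in $Y$. The following lemma is proved in the appendix.

**Lemma 3** *Let $\theta$ be damped for $Y$. Let $P_1(Y),P_2(Y),\dots$ be finitely many integer polynomials of degree at most 3, with spectral norms at most $M_1,M_2,\dots$ as functions of the bits. Let $V_1,V_2,\dots$ be further registers, and suppose that $\omega$ is damped for $V_\nu$ whenever $\|\omega\|\ge\beta_\nu$. If $\sum_\nu\beta_\nu M_\nu\le1$, then*
$$\big|\mathbf E\big[e^{i\theta\cdot Y}\,\mathbf 1\{V_\nu=P_\nu(Y)\text{ for all }\nu\}\big]\big|\le\eta .$$

## 4 Sample Complexity Lower Bound

We begin with the obstacle to be overcome. If $f=\mathrm{sign}(P)$, then $h=(f-g)/2$ has the sign of $P$ wherever it is nonzero. Thus the low-degree statistic $\mathbf E[hP]$ detects $h$, unless $P$ is extremely small on nearly all of the disagreement region. This suggests a region made of layers, with $P$ much larger on the layers of much smaller measure.

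Each of our layers cancels a signed collection of point masses. It leaves behind second differences taken over very short distances in two fine registers. Under noise, a short second difference is equivalent to a combination of long ones with tiny coefficients. A tiny coefficient, in turn, is equivalent to confining a fresh register to a sparse arithmetic progression. The result is a new and much lighter collection of point masses, which the next layer cancels. In degree two every layer gains the same factor. In degree three the gain is squared every two layers.

**Theorem 4** *There is a constant $C$ such that, for $d\in\{2,3\}$ and every sufficiently large power $K$ of 4, there are $f,g\in\mathrm{PTF}_d$ on at most $K^9$ bits with the following properties.*

1. *$|\mathbf E_\mu[(f-g)/2]|\le e^{-K/40}$ for every quarter distribution $\mu$.*
2. *$\Pr_U[f\ne g]$ is at least $2^{-C\sqrt K\log K}$ if $d=2$, and at least $2^{-C\log^3K}$ if $d=3$.*

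We define the difference $h$ first, then prove that it cancels, and then find $f$ and $g$.

### 4.1 The Difference Function

The construction has $m$ stages and uses fine registers $u_{-1},u_0,\dots,u_m$, where $u_j$ has scale $K^2N_j^2$. Two of these form the *active pair* of stage $j$. The parameters are as follows.

| | $m$ | $N_j$ | active pair of stage $j$ |
|---|---|---|---|
| $d=2$ | $\lceil\sqrt K/\log K\rceil$ | $N=2^{\sqrt K\log K}$ | $(u_{-1},u_0)$ |
| $d=3$ | $2\log K$ | $2^{2^{\lceil j/2\rceil}}$ | $(u_{j-2},u_{j-1})$ |

For $d=3$ we have $N_j=N_{j-2}^2$. So in both cases the registers active at stage $j$ have scale at least $K^2N_j$.

For $d=2$ only, there are three more fine registers, the *lifts*. They have scale $16K^2X^2$, where $X=K^2N^2$. Whenever we prescribe values for $u_{-1}$ and $u_0$, we also prescribe the values $u_{-1}^2,\ u_{-1}u_0,\ u_0^2$ for the lifts.

Stage $j\in[m]$ has counters $r_j,s_j$ of width $K$, and counters $z_j$ and $L_j=(L_{j,0},\dots,L_{j,\ell})$ of width $K^8$. Here $\ell=O(\log K)$. We write $\rho_j=L_{j,0}$. The total number of bits is $O(m\ell K^8)\le K^9$.

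A *cell* is an event that prescribes integer values for some of the registers. It may be empty. We define a forest with depths $1,\dots,m+1$. Each node $v$ has a sign $\sigma(v)$, a cell $Z(v)$, and an *address* $a(v)\in\{0,1\}^{\ell+1}$ with $a(v)_0=1$. The addresses are chosen in Section 4.3, and until then they may be arbitrary. At depth $j$, the cell $Z(v)$ prescribes every register except $u_j,\dots,u_m$, and it sets the counters of stages $j,\dots,m$ to zero.

There are two roots. They have opposite signs and the same cell, in which all prescribed values are zero.

Let $v$ have depth $j\le m$. For $r\in\mathbb Z$ and $y\in\mathbb Z^2$, obtain the cell $Z(v;r,y)$ from $Z(v)$ by setting
$$(r_j,z_j,L_j)=(r,\ r^3,\ r^2a(v))$$
and adding $y$ to the value of the active pair. Thus $Z(v;0,0)=Z(v)$. Put
$$b_1=(1,0),\quad b_2=(0,1),\quad b_3=(-1,-1),\quad b_4=b_5=b_6=(0,0),$$
and let $\kappa_\nu=1$ for $\nu\le3$ and $\kappa_\nu=-1$ for $\nu\ge4$. The node $v$ has one child $v'$ for each integer tuple $(t,s,k,\nu)$ with
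$$1\le|t|\le K,\qquad1\le|s|\le K,\qquad-8K^3\le k<8K^3,\qquad\nu\in[6]. \tag{3}$$
Let $q=sN_j+1$. The cell $Z(v')$ is obtained from $Z(v;3t,qt\,b_\nu)$ by setting $s_j=s$ and $u_j=2q^2k$. The sign of the child is
$$\sigma(v')=-(-1)^s\kappa_\nu\,\sigma(v). \tag{4}$$
Each internal node has $384K^5$ children, so there are at most $K^{6m}$ nodes.

Finally, let $h=\sum_vh_v$, where the sum is over internal nodes and
$$h_v=\sigma(v)\Big(\sum_{t\ne0}\sum_{\nu=1}^3\mathbf 1_{Z(v;3t,tb_\nu)}-\sum_{r\ne0}\mathbf 1_{Z(v;r,0)}\Big). \tag{5}$$

### 4.2 Cancellation

Fix a quarter distribution.

**Lemma 5** *For every internal node $v$,*
$$\Big|\mathbf E[h_v]+2\sigma(v)\Pr[Z(v)]-\sum_{v'\text{ child of }v}2\sigma(v')\Pr[Z(v')]\Big|\le14\eta .$$

**Proof** Let $v$ have depth $j$, and let $\tau$ be the value of the active pair in $Z(v)$. Define
$$\Lambda(r)=\Pr[(r_j,z_j,L_j)=(r,r^3,r^2a(v))],\qquad w(s)=\Pr[s_j=s].$$
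Let $W(y)$ be the probability that the active pair equals $y$ and, if $d=2$, that the lifts have the corresponding values. Each of $\Lambda,w,W$ is nonnegative with sum at most 1. By independence,
$$\Pr[Z(v;r,y)]=A\,\Lambda(r)\,w(0)\,W(\tau+y),$$
where $A\le1$ accounts for the other prescribed registers.

We need two Fourier estimates:
$$\Big|\sum_r\Lambda(r)e^{\pm2\pi ir/3}\Big|\le\eta, \tag{6}$$
$$|\widetilde W(\theta)|\le\eta\quad\text{if }\max(\|\theta_1\|,\|\theta_2\|)\ge\frac1{K^2N_j},\qquad\text{where }\widetilde W(\theta)=\sum_yW(y)e^{i\theta\cdot y}. \tag{7}$$
The frequencies in question are damped by Lemma 2. For (6), apply Lemma 3 to the $\ell+2$ registers $z_j,L_j$, with $M_\nu=K^3$ and $\beta_\nu=K^{-7/2}$. For $d=3$, (7) is immediate. For $d=2$, apply Lemma 3 to the three lifts, with $M_\nu=4K^2X^2$ and $\beta_\nu=1/(16K^2X^2)$.

*Step 1: a short second difference.* The omitted terms $t=0$ and $r=0$ in (5) would contribute $(3-1)\sigma(v)\mathbf 1_{Z(v)}$. Therefore
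$$\mathbf E[h_v]+2\sigma(v)\Pr[Z(v)]=\sigma(v)A\,w(0)\Big(\sum_t\Lambda(3t)\sum_{\nu\le3}W(\tau+tb_\nu)-W(\tau)\sum_r\Lambda(r)\Big).$$
By (6), $\sum_r\Lambda(r)$ is within $2\eta$ of $3\sum_t\Lambda(3t)$. Put $\Gamma(t)=\sum_{\nu=1}^6\kappa_\nu W(\tau+tb_\nu)$, so that $\Gamma(0)=0$ and $|\Gamma|\le3$. The quantity above is then within $2\eta$ of
$$\sigma(v)A\sum_{1\le|t|\le K}\Lambda(3t)\,w(0)\,\Gamma(t). \tag{8}$$

*Step 2: lengthening the difference.* Write $q=sN_j+1$, which is a nonzero integer for every integer $s$. We claim that for $|t|\le K$,
$$\Big|\sum_s(-1)^sw(s)\frac{\Gamma(qt)}{q^2}\Big|\le6\eta. \tag{9}$$
By Fourier inversion, the sum is the average over $\theta\in[-\pi,\pi]^2$ of $\widetilde W(\theta)e^{-i\theta\cdot\tau}J(\theta)$, where
$$J(\theta)=\sum_s(-1)^sw(s)\sum_{\nu=1}^3\frac{e^{iq\phi_\nu}-1}{q^2},\qquad\phi_\nu=-t\,\theta\cdot b_\nu .$$
We always have $|J|\le6$. So the integrand has modulus at most $6\eta$ wherever (7) applies.

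Elsewhere $|\phi_\nu|\le2/(KN_j)\le1/N_j$. Since $\phi_1+\phi_2+\phi_3=0$, Taylor's formula gives
$$\sum_{\nu=1}^3\frac{e^{iq\phi_\nu}-1}{q^2}=-\sum_{\nu=1}^3\phi_\nu^2\int_0^1(1-\lambda)e^{i\lambda q\phi_\nu}\,d\lambda .$$
Hence
$$J(\theta)=-\sum_{\nu=1}^3\phi_\nu^2\int_0^1(1-\lambda)\,e^{i\lambda\phi_\nu}\,\mathbf E\big[e^{i(\pi+\lambda N_j\phi_\nu)s_j}\big]\,d\lambda .$$
Here $\|\pi+\lambda N_j\phi_\nu\|\ge1$, so this frequency is damped for $s_j$. Thus $|J(\theta)|\le\eta$, and (9) follows.

The term $s=0$ in (9) is $w(0)\Gamma(t)$. So (8) is within $6\eta$ of
$$-\sigma(v)A\sum_{1\le|t|,|s|\le K}(-1)^s\Lambda(3t)\,w(s)\,\frac{\Gamma(qt)}{q^2}. \tag{10}$$

*Step 3: replacing the coefficient by a progression.* For $1\le|s|\le K$ we have $N_j^2/2\le2q^2\le2\pi K^2N_j^2$. Also $|u_j|\le2K^3N_j^2$, so $u_j=2q^2k$ is possible only for $|k|\le4K^3$. By (2), $1/q^2$ is within $2\eta$ of $2\sum_k\Pr[u_j=2q^2k]$, with $k$ ranging as in (3). This substitution changes (10) by at most $6\eta$. The child indexed by $(t,s,k,\nu)$ satisfies
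$$\Pr[Z(v')]=A\,\Lambda(3t)\,w(s)\,W(\tau+qt\,b_\nu)\Pr[u_j=2q^2k].$$
By (4), the substituted sum is exactly $\sum_{v'}2\sigma(v')\Pr[Z(v')]$. The three errors total $14\eta$. □

**Lemma 6** $|\mathbf E[h]|\le e^{-K/40}$.

**Proof** The cell of a leaf prescribes all of $u_1,\dots,u_m$. If $d=2$, then (2) bounds its probability by $(1/X+\eta)^m\le N^{-m}\le2^{-K}$. If $d=3$, then $N_m=2^K$, and (2) applied to $u_m$ bounds it by $2^{-K}+\eta$. In both cases it is at most $2\eta$.

Sum Lemma 5 over all internal nodes. The cell probabilities telescope, and the two roots cancel each other. Only the leaves remain, so $|\mathbf E[h]|\le14\eta K^{6m}$. This is at most $e^{-K/40}$ because $m\log K=O(\sqrt K)$. □

### 4.3 Threshold Representation

We now choose addresses that let polynomials of degree $d$ recognize the cells in (5).

The *label* of a node is $(\sigma,t,s,k,\nu,\alpha,\beta)$. Here $\sigma$ is its sign and $(t,s,k,\nu)$ is its tuple from (3). The vectors $\alpha,\beta\in\mathbb Z^2$ are running sums along the path:
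$$\alpha=\alpha_{\rm parent}+st\,b_\nu,\qquad\beta=\beta_{\rm parent}+t\,b_\nu. \tag{11}$$
The roots have labels $(\pm1,1,1,0,4,0,0)$. The *record* of a node lists its own label, its parent's label, and its grandparent's label. For this purpose a root is its own parent.

A label is described uniquely by a constant number of *basic variables*:

- bits $\omega_1,\dots,\omega_4$ and integers $t^\circ\in[0,K)$ and $s^\circ\in[0,K/2)$, with
$$\sigma=2\omega_1-1,\qquad t=(2\omega_2-1)(1+t^\circ),\qquad s=(2\omega_3-1)(1+\omega_4+2s^\circ);$$
- six bits with sum 1, which indicate $\nu$;
- $k$ and the entries of $\alpha$ and $\beta$, all integers in $[-8K^3,8K^3)$.

Note that $(-1)^s=2\omega_4-1$, and that $b_\nu$ and $\kappa_\nu$ are linear in the basic variables. A *formal record* is any assignment, within these ranges, to the basic variables of three labels.

**Lemma 7** *For some $\ell=O(\log K)$ there is a one-to-one encoding of formal records by vectors $a\in\{0,1\}^{\ell+1}$ with $a_0=1$, such that:*

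*(a) among such vectors, the encodings are exactly the solutions of a system of homogeneous integer equations of degree at most 2;*

*(b) every integer polynomial $F$ of degree at most 11 in the basic variables equals an integer linear form in $a$.*

**Proof** Each basic variable ranges over an interval whose length is a power of 2. Write its offset from the left endpoint in binary. There are constantly many monomials of degree between 2 and 11, each bounded by $K^{O(1)}$. Write these in binary too, with a fixed offset. Since $a_0=1$, each encoded number is a linear form in $a$.

Require the six indicator bits of each label to sum to $a_0$. For each monomial, require that its value times $a_0$ equal the product of the values of a basic variable and the appropriate monomial of one lower degree. These equations determine all the added bits. □

Let $a(v)$ be the encoding of the record of $v$. Write $F[L]$ for the linear form in (b), evaluated at a vector $L$. If $a$ encodes a record, then $F[\rho a]$ is $\rho$ times the value of $F$ on that record.

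For $2\le j\le m$, define the register *frozen at depth $j$* to be $u_j^*=u_{j-1}$ if $d=2$, and $u_j^*=u_{j-3}$ if $d=3$. Its value is never changed at stage $j$ or later. Each of $u_{-1},\dots,u_{j-1}$ is either active at stage $j$ or frozen at one of the depths $2,\dots,j$.

The record of a node $v$ of depth $j$ determines the value $\tau$ of the active pair in $Z(v)$ and, for $j\ge2$, the value $\varphi$ of $u_j^*$. Use one prime for the parent's label and two for the grandparent's. Put $q=sN_{j-1}+1$, $q'=s'N_{j-2}+1$, and $q''=s''N_{j-3}+1$. For $d=2$,
$$\tau=N\alpha+\beta,\qquad\varphi=2q^2k .$$
For $d=3$,
$$\tau=\big(2q'^2k'+qt\,b_{\nu,2},\ \ 2q^2k\big),\qquad\varphi=2q''^2k''+q't'\,b_{\nu',2}+qt\,b_{\nu,1}.$$
Root labels contribute zero to these formulas. For fixed $j$, all of them have degree at most 5 in the basic variables.

We impose the following *global equations*, each of degree at most 2 in the registers.

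- **(G1)** If $d=2$, the lifts equal $u_{-1}^2$, $u_{-1}u_0$, and $u_0^2$.
- **(G2)** For each $j$: $\rho_j=r_j^2$, $z_j=r_j\rho_j$, and $L_{j,i}^2=\rho_jL_{j,i}$ for all $i$. Also, $L_j$ satisfies the equations of Lemma 7(a).
- **(G3)** $F[L_j]=0$ for each of the following polynomial conditions $F=0$ on a record. For $j=1$, the three labels are equal and are a root label. For $j\ge2$, the first label is related to the second by (4) and (11).
- **(G4)** For $j\ge2$: $\rho_{j-1}F[L_j]=\rho_jF'[L_{j-1}]$. Here $F$ is any basic variable of the second or third label, and $F'$ is the same variable of the first or second label, respectively.
- **(G5)** For $j\ge2$: $\rho_jr_{j-1}=3\,t[L_j]$, $\ \rho_js_{j-1}=s[L_j]$, and $\rho_ju_j^*=\varphi[L_j]$.

By (G2), there are two possibilities at each stage. Either $r_j$, $z_j$, and $L_j$ all vanish, or $\rho_j=r_j^2>0$ and $L_j/\rho_j$ encodes a formal record. We call the stage *idle* or *busy* accordingly. An idle stage $j$ satisfies all the equations (G2)–(G5) of index $j$.

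At a busy stage, let $(Y_1,Y_2)$ be the active pair and let $y=(Y_1,Y_2)-\tau$. Consider
$$\begin{aligned}A_j&=\rho_j\,y_1(3y_1-6y_2-r_j),\\ B_j&=\rho_j\,y_2(3y_2-6y_1-r_j),\\ G_j&=\rho_j\,\sigma\,(2y_1^2+2y_2^2-1).\end{aligned}$$
We rewrite these as integer polynomials in the registers. The terms containing the displayed $r_j$ become
$$\rho_jr_jy_i=z_jY_i-r_j\,\tau_i[L_j].$$
Every other term is $\rho_jF$ times a monomial of degree at most 2 in $Y_1,Y_2$, where $F$ has degree at most 11 in the basic variables. Replace $\rho_jF$ by $F[L_j]$. The resulting polynomials have degree at most 3. If $d=2$, also replace the quadratic monomials in $Y_1,Y_2$ by the lifts, which lowers the degree to 2.

Under the global equations, these polynomials take the displayed values at a busy stage and vanish at an idle stage. In particular, $G_j\ne0$ exactly when stage $j$ is busy.

**Lemma 8** *There are $f,g\in\mathrm{PTF}_d$ with $(f-g)/2=h$.*

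**Proof** Let $P_1,\dots,P_M$ be integer polynomials of degree at most $d$, with $P_M=1$. For sufficiently large $R$, the sign of $\sum_iR^{M-i}P_i$ at each point of the cube is the sign of the first nonzero $P_i$. Define $f$ in this way from the list that begins with the global equations, each written as a difference of its two sides, and continues with
$$s_m,\ A_m,\ B_m,\ G_m,\quad\dots,\quad s_1,\ A_1,\ B_1,\ G_1,\quad1.$$
Define $g$ from the same list with each $G_j$ negated. Then $(f-g)/2=\mathrm{sign}(G_j)$ if the first nonzero entry is some $G_j$, and $(f-g)/2=0$ otherwise.

At a busy stage, the real solutions of $A_j=B_j=0$ are
$$y=0\qquad\text{and}\qquad y=(r_j/3)\,b_\nu\quad(\nu=1,2,3). \tag{12}$$
The last three are integral exactly when 3 divides $r_j$. The sign of $G_j$ is $-\sigma$ at $y=0$ and $\sigma$ at every other integer point.

Suppose that $x$ lies in a cell occurring in (5), for a node $v$ of depth $j$. The stages up to $j$ hold the records on the path to $v$, and the later stages are idle. So the global equations hold. Moreover $s_j=\dots=s_m=0$, and $A_j=B_j=0$ by (12). The first nonzero entry is therefore $G_j$, and its sign is the coefficient of the cell in (5). The depth $j$, the path, $r$, and $y$ can all be read from $x$. Hence the cells occurring in $h$ are pairwise disjoint, and $(f(x)-g(x))/2=h(x)$.

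Conversely, suppose that the first nonzero entry at $x$ is $G_j$. Then the global equations hold, stage $j$ is busy, all later stages are idle, and $s_j=\dots=s_m=0$. If $j\ge2$, then (G5) gives $r_{j-1}=3t\ne0$, so stage $j-1$ is busy. By induction, so are all earlier stages. By (G3) and (G4), their formal records are the records along a path from a root to a node $v$ of depth $j$. By (G2) and (G5), the counters of the earlier stages and all registers frozen at depths up to $j$ have the values prescribed by $Z(v)$. The lifts are correct by (G1), and the active pair satisfies (12). So $x$ lies in a cell occurring in $h_v$. □

**Proof of Theorem 4** Lemmas 6 and 8 give the first property. For the second, $f\ne g$ on the cell $Z(v;1,0)$ of a root $v$. This cell gives the value 0 or 1 to $O(m\log K)$ counters. Under $U$, each of these requirements has probability at least $K^{-9}$.

The cell also sets $u_{-1}$, $u_0$, and any lifts to zero. Under $U$, the characteristic function of a fine register is a product of even powers of cosines. It is nonnegative, so zero is a most likely value. A register of scale $X'$ therefore vanishes with probability at least $1/(4KX'+1)$. Altogether,
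$$\log\frac1{\Pr_U[f\ne g]}=O(m\log^2K+\log N_0).$$
This is $O(\sqrt K\log K)$ for $d=2$ and $O(\log^3K)$ for $d=3$. □

### 4.4 Consequences for Learning

**Theorem 9** *There is a constant $c>0$ such that the following holds for all sufficiently large $n$ and $1/\epsilon$. Let $0<p\le1/2$, and let $D$ be known product noise with rates in $[p,1-p]$. For $d\in\{2,3\}$, learning $\mathrm{PTF}_d$ under the uniform distribution to error $\epsilon$ with confidence $2/3$ requires at least*
$$\tfrac13\exp\big(c\,p\min\{n^{1/9},K_d(\epsilon)\}\big)$$
*examples, where*
$$K_2(\epsilon)=\Big(\frac{\log(1/\epsilon)}{\log\log(1/\epsilon)}\Big)^2,\qquad K_3(\epsilon)=2^{c\log^{1/3}(1/\epsilon)}.$$

**Proof** Take the largest power $K$ of 4 such that $K^9\le n$ and the bound in part 2 of Theorem 4 is at least $2\epsilon$. For small enough $c$ we have $K=\Omega(\min\{n^{1/9},K_d(\epsilon)\})$. Pad $f$ and $g$ with irrelevant bits, and apply Lemma 1 with $\gamma=e^{-K/40}$. □

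For fixed $p$, the choice $\epsilon=1/n$ gives the first two bounds in the abstract. For $d=3$, the choice $\epsilon=2^{-C'\log^3n}$ with $C'$ large gives $\frac13\exp(cpn^{1/9})$. This is $2^{n^{\Omega(1)}}$ even at the rate $p=n^{-1/10}$.

The same bounds, with a smaller $c$, hold if each attribute is independently erased with probability $p$ instead of being flipped. The variation distance between examples is then at most $(\sum_S(1-p)^{|S|}\hat h(S)^2)^{1/2}$. By (1) and Hölder's inequality, this is at most $\gamma^{p/2}$.

Inequality (1) also shows that the Fourier coefficients of degree at most 3 of our cubic pair are within Euclidean distance $16e^{-K/40}$. So the quasipolynomial dependence that Diakonikolas and Kane [7] expected for their robust Chow theorem fails in degree three, even when both functions are threshold functions.

## 5 Upper Bounds

It remains to show that the degree in Theorem 9 cannot be lowered. Chow parameters do not determine a halfspace among all bounded functions with polynomial robustness [5], so we use a different statistic. We convert the bit flips into symmetric additive noise. The conversion uses the fact, familiar from differential privacy [10], that a randomly flipped bit can simulate any channel with no larger likelihood ratios. We then compare small-ball probabilities through characteristic functions, in the manner of Halász [9].

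**Lemma 10** *Let $D$ be product noise with rates at most $p$, where $0<p<1/2$, and let $R=\lceil4p(1-p)/(1-2p)^2\rceil$. If $f\in\mathrm{PTF}_1$ and $g$ is Boolean with $\Pr_U[f\ne g]\ge\epsilon>0$, then*
$$\Delta_D(f,g)\ge\frac\epsilon2\Big(\frac{\epsilon^2}{128}\Big)^R.$$

**Proof** Write $f=\mathrm{sign}(P)$, where $P(x)=w\cdot x-w_0$ has no zero on the cube. Let $\lambda=p/(1-p)$, and let $Y\in\mathbb Z^n$ have independent entries with $\Pr[Y_i=y]$ proportional to $\lambda^{|y|}$. With the convention $\mathrm{sign}(0)=0$, put $\phi(x)=\mathbf E[\mathrm{sign}\,P(x+Y)]$. Since $w\cdot Y$ is symmetric,
$$f(x)\phi(x)\ge\Pr\big[\,|w\cdot Y|<|P(x)|\,\big]. \tag{13}$$

Let $\pi_b$ be the law of $b+Y_i$ for $b\in\{0,1\}$. Since $\pi_b\ge\lambda\pi_{1-b}$ pointwise,
$$Q_{i,b}=\frac{(1-p_i)\pi_b-p_i\pi_{1-b}}{1-2p_i}$$
is a probability distribution. It satisfies $(1-p_i)Q_{i,b}+p_iQ_{i,1-b}=\pi_b$. Let $\psi(x)$ be the mean of $\mathrm{sign}\,P$ under $\prod_iQ_{i,x_i}$. Then $|\psi|\le1$ and $\phi=T_D\psi$. For $h=(f-g)/2$ we obtain
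$$\Delta_D(f,g)\ge\mathbf E_U[\psi\,T_Dh]=\mathbf E_U[h\phi].$$
Let $\tau>0$ be a median of $|P|$ on the set where $f\ne g$. By (13), $\mathbf E_U[h\phi]\ge(\epsilon/2)\Pr[|w\cdot Y|<\tau]$.

The triangle function $H(y)=\max(0,1-|y|/\tau)$ is the characteristic function of a random variable $\xi$. The characteristic function of $Y_i$ satisfies
$$\Big(1+\frac{4p(1-p)}{(1-2p)^2}\sin^2\frac\theta2\Big)^{-1}\ge\cos^{2R}\frac\theta2 .$$
For independent uniform $x,x'$, Jensen's inequality now gives
$$\Pr[|w\cdot Y|<\tau]\ge\mathbf E\,H(w\cdot Y)\ge\Big(\mathbf E_\xi\prod_i\cos^2\frac{\xi w_i}2\Big)^R=\big(\mathbf E\,H(P(x)-P(x'))\big)^R.$$
Since $\Pr_U[|P|\le\tau]\ge\epsilon/2$, some interval of length $\tau/2$ contains $P(x)$ with probability at least $\epsilon/8$. The last expectation is therefore at least $\frac12(\epsilon/8)^2$. □

**Theorem 11** *Fix $0<p<1/2$ and $d\ge1$. Under the uniform distribution, with every attribute flipped independently at the known rate $p$, the class $\mathrm{PTF}_d$ is PAC learnable if and only if $d=1$.*

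**Proof** For $d\ge2$ the class contains $\mathrm{PTF}_2$, and Theorem 9 with $\epsilon=1/n$ applies.

For $d=1$ we use minimum distance estimation [14]. Let $\Delta$ be the bound in Lemma 10. There are $2^{O(n^2)}$ halfspaces. For each pair, fix an event that attains the variation distance between their noisy examples. With probability $1-\delta$, a sample of size $O((n^2+\log(1/\delta))/\Delta^2)$ estimates the probabilities of all these events to within $\Delta/3$. Output any halfspace that agrees with all the estimates to within $\Delta/3$. The target is one such halfspace. The output has noisy distance at most $2\Delta/3$ from the target, so its error is less than $\epsilon$. □

Finally, the error in Theorem 9 must tend to zero for the bound to be superpolynomial. Kane [11] proved that, for fixed $d$, every $f\in\mathrm{PTF}_d$ has noise sensitivity at most $\sqrt\lambda\,\mathrm{polylog}(1/\lambda)$ at small rates $\lambda$. Hence $f$ has Fourier weight at most $\epsilon/4$ above some degree $k=\tilde O(1/\epsilon^2)$. If $\Pr_U[f\ne g]=\epsilon$, then $\mathbf E_U[fh]=\mathbf E_U[h^2]=\epsilon$. By Cauchy–Schwarz, $h$ has Fourier weight at least $\epsilon^2/4$ in degrees up to $k$. For rates at most $p<1/2$ this gives
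$$\Delta_D(f,g)\ge\mathbf E_U[(T_Dh)^2]\ge(1-2p)^{2k}\epsilon^2/4.$$
Since $|\mathrm{PTF}_d|\le2^{O(n^{d+1})}$, the estimator above needs only $\mathrm{poly}(n)\exp(\tilde O(1/\epsilon^2))$ examples for fixed $d$, $p$, and confidence. The gap between this bound and Theorem 9 remains open.

## Appendix A

We prove Lemma 3. Write $V$ and $P$ for the vectors with entries $V_\nu$ and $P_\nu$. The indicator of $V=P(Y)$ is the average of $e^{i\xi\cdot(V-P(Y))}$ over vectors $\xi$ with entries in $[-\pi,\pi]$. Since $V$ and $Y$ are independent, the expectation in the lemma is the average of
$$\mathbf E\big[e^{i\xi\cdot V}\big]\cdot\mathbf E\big[e^{i\theta\cdot Y}e^{-i\xi\cdot P(Y)}\big].$$
Both factors have modulus at most 1. If $|\xi_\nu|\ge\beta_\nu$ for some $\nu$, then the first factor has modulus at most $\eta/4$.

Otherwise $Q=\xi\cdot P(Y)$ is a real polynomial of degree at most 3 in the bits, with spectral norm at most 1. Let $b=\lfloor K/3\rfloor$. The Taylor polynomial $\sum_{k\le b}(-iQ)^k/k!$ is within $1/b!$ of $e^{-iQ}$ at every input. It is a linear combination of parities $\chi_S$ with $|S|\le K$, and the absolute values of its coefficients sum to at most $e$. Because $\theta$ is damped, the second factor has modulus at most $e\eta/4+1/b!$, which is at most $\eta$ for large $K$. □
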